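\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\LHJ}{\mathcal{L}_{\mathrm{HJ}}}
\newcommand{\LMMD}{\mathcal{L}_{\mathrm{MMD}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\rd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}

\title{A Sharp Smoothness Threshold for Derivative-Constrained\\
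Hamilton--Jacobi Characteristic Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural characteristic flow (NCF) computes optimal transport (OT) maps by minimizing an implicit Hamilton--Jacobi (HJ) residual plus an energy distance. Its consistency theorem concerns functions of exactly zero loss. We ask when global minimizers over growing model classes converge to the OT map. We consider the quadratic cost, the population loss with uniform collocation on a cube containing the data, and models with a fixed, sufficiently large $C^2$ bound whose derivatives of order $s\ge3$ are bounded by $K\to\infty$. For a fixed loss weight, the answer in every dimension is a threshold at $\beta_s=6-20/(s+3)$. If the Brenier potential is uniformly convex and of class $C^\beta$ with $\beta>\beta_s$, the minimizers converge to the OT map. For each $2<\beta<\beta_s$, we construct unbounded densities with such a potential for which all minimizers converge to the \emph{most expensive} transport map, although the true solution has zero loss. For Fourier-feature networks of growing bandwidth with a fixed $C^2$ bound, the threshold is exactly six derivatives. We also find the sharp exponent at which the loss weight must decay to restore consistency, and the sharp threshold for bounded densities on the line.
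\end{abstract}

\section{Introduction}
Optimal transport (OT) selects the cheapest map carrying one distribution to another. Many neural solvers compute it through a min--max problem \citep{makkuva} or by integrating a learned flow \citep{onken}. The \emph{neural characteristic flow} (NCF) of \citet{ncf} needs neither. It trains one function $u(x,t)$ with two losses: a maximum mean discrepancy (MMD) matches the distributions, and the residual of an implicit formula for the Hamilton--Jacobi (HJ) equation is meant to enforce optimality. The transport cost itself does not appear in the objective.

The consistency theorem of \citet{ncf} says that a function of zero loss, with a monotone and invertible backward map, gives the OT map. A model of finite capacity rarely attains zero loss, and monotonicity is not imposed in training. One would therefore like a stronger statement: if a classical solution exists, then the minimizers of the loss converge to it as capacity grows. We determine how much smoothness this statement needs, for the quadratic cost and for models whose capacity is measured by derivative bounds.

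\paragraph{Contributions.}
We prove a sharp threshold in the smoothness $\beta$ of the uniformly convex Brenier potential (Theorem~\ref{thm:main}). Above it, NCF is consistent. Below it, there are distributions whose OT map is arbitrarily close to the identity and for which every family of minimizers converges to $x\mapsto-x$. The cause is a competition between two exact zeros of the loss. A model of resolution $\delta$ approximates the true one with worst-case loss about $\delta^{\beta-1}$. It approximates a spurious one with loss $O(\delta^5)$, although the spurious solution is \emph{less} smooth. We also identify the weight schedules that repair the method, and show that the failure does not occur with the ordinary HJ residual used in physics-informed neural networks (PINNs). Table~\ref{tab:summary} collects the thresholds.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Model class & HJ loss & Distributions & Threshold for $\beta$\\
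\midrule
Bounded $s$-th derivatives & Implicit & Any $d$ & $6-20/(s+3)$\\
Fourier features & Implicit & Any $d$ & $6$\\
Bounded $s$-th derivatives & Implicit & $d=1$, bounded densities & $(7s-4)/(2s+1)$\\
Bounded $s$-th derivatives & PINN & Any $d$ & Every $\beta>2$ suffices\\
\bottomrule
\end{tabular}
\caption{Consistency of population minimizers with a fixed loss weight, a fixed large $C^2$ bound and uniform collocation on a cube. In the first three rows, consistency holds above the threshold and there are counterexamples below it. The threshold values themselves are left open.}
\label{tab:summary}
\end{table}

\section{Preliminary}
\subsection{Regular Transport Problems}
The cost is $\frac12|x-y|^2$, the terminal time is $1$, and $D=[-1,1]^d$. We write $C^\beta$ for the H\"older class, with its classical meaning for integer $\beta$.

\begin{definition}
Let $\beta>2$. Probability measures $\mu,\nu$ with compact supports in the interior of $D$ form a \emph{$C^\beta$ pair} if $\nu=(\nabla\varphi)_\sharp\mu$ for some $\varphi\in C^\beta_{\rm loc}(\R^d)$ with $\nabla^2\varphi\succeq cI$, $c>0$.
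\end{definition}
We put $T^*=\nabla\varphi$ and $g^*=\varphi-\frac12|x|^2$. By the Fenchel--Young inequality, a coupling concentrated on the graph of the gradient of a convex function is optimal. Its equality case shows that $(\Id,T^*)_\sharp\mu$ is the only optimal coupling of a $C^\beta$ pair.

\subsection{The NCF Loss}
For a function $u(x,t)$ with spatial gradient $\nabla u$, define
\[
g=u(\cdot,0),\qquad Y=x-t\nabla u,\qquad R[u]=u-\tfrac t2|\nabla u|^2-g(Y).
\]
The equation $R[u]=0$ is the implicit formula of \citet{implicit} for $\partial_tu+\frac12|\nabla u|^2=0$. The forward and backward maps are $T[u]=\Id+\nabla g$ and $S[u]=Y(\cdot,1)$. Let
\[
\cE(\alpha,\alpha')=-\iint|x-y|\rd(\alpha-\alpha')(x)\rd(\alpha-\alpha')(y)
\]
be the squared MMD for the negative distance kernel. The NCF loss is
\[
\mL_\lambda=\LHJ+\lambda\LMMD,\qquad
\LHJ(u)=2^{-d}\int_0^1\!\!\int_DR[u]^2\rd x\rd t,\qquad
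\LMMD(u)=\cE(T[u]_\sharp\mu,\nu).
\]
Uniform collocation on $D$ is the choice made in the stability analysis of \citet{ncf}. Their implementation adds the backward term $\cE(S[u]_\sharp\nu,\mu)$ to $\LMMD$. \emph{All our results hold with or without this term.}

\subsection{Model Classes}
Let $|u|_j$ be the largest supremum norm of a space--time partial derivative of order $j$. Fix an integer $s\ge3$ and $M\ge1$, and put $Q=[-1-M,1+M]^d\times[0,1]$. For $K\ge1$, set
\[
\cU_K=\bigl\{u\in C^s(Q):\ |u|_0,|u|_1,|u|_2\le M,\quad |u|_s\le K\bigr\}.
\]
For such $u$, the loss only uses values on $Q$. The bound $M$ plays the role of the bounded and Lipschitz coefficients in \citet[Assumption 5.3]{ncf}, and $K$ is the capacity.

\begin{definition}
Given weights $\lambda_K>0$, a family $u_K\in\cU_K$ is \emph{minimizing} if, as $K\to\infty$,
\[
\mL_{\lambda_K}(u_K)\le\inf_{\cU_K}\mL_{\lambda_K}+o\bigl(\min\{\lambda_K,K^{-5/(s-2)}\}\bigr).
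\]
A family is \emph{consistent} if $T[u_K]\to T^*$ uniformly on $\supp\mu$ and $S[u_K]\to(T^*)^{-1}$ uniformly on $\supp\nu$.
\end{definition}

\begin{remark}[On neural networks]
Networks with one hidden layer and a smooth nonpolynomial activation are dense in $C^s(Q)$ \citep[Theorem 4.1]{pinkus}. The loss is continuous on $\cU_K$, which is convex with nonempty interior. Restricting to such networks, of unrestricted width, therefore leaves the infimum unchanged, and minimizing families may be taken to consist of networks.
\end{remark}

\section{Related Works}
The closest results are the two guarantees of \citet{ncf}, whose arXiv numbering we use. Their Theorem 5.1 is the zero-loss statement above, for a collocation measure of full support. Their Theorem 5.4 bounds the error by $C(\LHJ^{1/3}+\LMMD^{1/4})$ for Gaussian marginals and models quadratic in $x$. Its proof notes that the MMD cannot distinguish the OT map from reflected versions of it, and uses $\LHJ$ to exclude them. In that setting the true solution is itself quadratic, so there is no approximation error.

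Nonoptimal solutions of zero loss are known for other objectives. \citet{hertrich} construct them for rectified flows with gradient velocity fields, and one of their examples is the reflection $x\mapsto-x$. \citet{zhang} give one for potential matching without full support. \citet{esteve} discuss HJ examples in which zero residual does not select the viscosity solution. They also treat a conservation law whose minimizing sequences converge to a non-solution, with a positive infimum of the loss. In the positive direction, residual stability combined with approximation gives convergence of near-minimizers over growing network classes; see, for example, \citet{pryer}.

Our counterexamples differ from these. In Theorem~\ref{thm:main}, the intended solution is classical, has zero loss and can be approximated by the models, yet all minimizers converge elsewhere. We know of no earlier smoothness threshold for this effect. We borrow three classical ideas: gluing the envelope solution of a Clairaut equation to its tangent lines, bounding the cost of a transition layer from below as in \citet{modica}, and producing roughness at every location with lacunary series.

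\section{Two Branches of the Implicit Formula}
This section constructs the two competing approximate solutions and bounds from below the cost of leaving the optimal one.

\paragraph{The Optimal Branch.}
Smoothing the Brenier potential and then solving the HJ equation exactly produces an error only in the MMD term.

\begin{proposition}\label{prop:true}
Let $(\mu,\nu)$ be a $C^\beta$ pair. For small $r>0$ there are smooth functions $v_r$ on $\R^d\times[0,1]$, vanishing for $x$ outside a fixed ball, such that $|v_r|_j\le M_0(\mu,\nu)$ for $j\le2$ and $|v_r|_j\le C_jr^{\beta-j}$ for $j>\beta$. They solve the HJ equation on $D\times[0,1]$, and
\[
\LHJ(v_r)=0,\qquad \LMMD(v_r)\le Cr^{\beta-1}.
\]
If $d=1$ and $\mu$ has a bounded density, then $\LMMD(v_r)\le Cr^{2(\beta-1)}$.
\end{proposition}

\paragraph{The Reflecting Branch.}
Differentiating the residual gives
\begin{equation}\label{eq:factor}
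\nabla R=Aw,\qquad A=I-t\nabla^2u,\qquad w=\nabla u-\nabla g(Y).
\end{equation}
This is the factorization familiar from Clairaut's equation. Characteristics correspond to $w=0$, but the residual can also vanish where $A=0$. Switching between the two lets a solution pass the time at which its characteristics would collide.

To do this, let $a=1-2t$. Fix a smooth $b:[0,1]\to[0,7]$ with $b=0$ for $|t-\frac12|\le\frac18$ and $b=7$ for $|t-\frac12|\ge\frac14$. For $x\in[-7,7]$, put
\begin{equation}\label{eq:U}
U(x,t)=-\frac{x^2}{a}+\frac{(|x|-b(t))_+^2}{2ta}.
\end{equation}
The apparent singularities are removable, since $U=x^2/(2t)$ when $b=0$ and $U=-x^2/a$ when $b=7$. The function $U$ is $C^{1,1}$, has zero implicit residual for $|x|\le1$, and satisfies $T[U]=S[U]=-\Id$. Its second derivatives jump along $|x|=b(t)$. Because $w$ vanishes there, smoothing at scale $\delta$ creates a residual of only $O(\delta^2)$, in a layer of width $O(\delta)$.

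\begin{proposition}\label{prop:false}
For small $\delta>0$ there are smooth functions $z_\delta$ on $\R^d\times[0,1]$, vanishing for $x$ outside a fixed ball, such that $|z_\delta|_j\le M_0(d)$ for $j\le2$, $|z_\delta|_j\le C_j\delta^{2-j}$ for $j\ge3$, and
\[
T[z_\delta]=S[z_\delta]=-\Id\ \text{ on }D,\qquad \LHJ(z_\delta)\le C\delta^5.
\]
\end{proposition}

\paragraph{The Barrier.}
Taking $\delta$ to be a large multiple of $K^{-1/(s-2)}$ puts $z_\delta$ in $\cU_K$. Hence, for $M\ge M_0(d)$, large $K$ and every $\lambda$,
\begin{equation}\label{eq:upper}
\nu=(-\Id)_\sharp\mu\quad\Longrightarrow\quad\inf_{\cU_K}\mL_\lambda\le CK^{-5/(s-2)}.
\end{equation}
No nonoptimal transport map can be reached at a smaller order of loss.

\begin{proposition}\label{prop:barrier}
Let $(\mu,\nu)$ be a $C^\beta$ pair. If $u_K\in\cU_K$ satisfy $\LHJ(u_K)=o(K^{-5/(s-2)})$ and $\LMMD(u_K)\to0$, then $(u_K)$ is consistent.
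\end{proposition}
The three propositions are proved in Appendices~\ref{app:true}--\ref{app:barrier}.

\section{Theoretical Analyses}
\subsection{The Consistency Threshold}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $d\ge1$, $s\ge3$ and $2<\beta<s$, and set
\[
\theta=\frac5{s-2}-\frac{\beta-1}{s-\beta}.
\]
\begin{enumerate}
\item[(i)] Suppose $\lambda_K=o(K^{-\theta})$. For every $C^\beta$ pair and every $M\ge M_0(\mu,\nu)$, every minimizing family is consistent.
\item[(ii)] There is a $C^\beta$ pair with $\nu=(-\Id)_\sharp\mu$ that has the following property. If $M\ge M_0(d)$ and $\lambda_K\ge K^{-\theta+\epsilon}$ for some $\epsilon>0$ and all large $K$, then every minimizing family satisfies
\[
T[u_K]\to-\Id\quad\text{uniformly on }\supp\mu.
\]
Both measures have support $[-\frac12,\frac12]^d$ and densities bounded away from zero there. The pair can be chosen with $T^*$ arbitrarily close to $\Id$ in $C^1$.
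\end{enumerate}
In particular, a fixed weight $\lambda>0$ falls under (i) if $\beta>\beta_s$ and under (ii) if $\beta<\beta_s$, where
\[
\beta_s=6-\frac{20}{s+3}.
\]
\end{theorem}

Since $\beta_s<s$, pairs with $\beta\ge s$ are also consistent for fixed $\lambda$. The limit in (ii) has the largest cost among all couplings: $\frac12|x-y|^2\le|x|^2+|y|^2$, with equality exactly when $y=-x$.

The proof is in Appendix~\ref{app:main}. For (ii), it is not enough to compare the two branches above, because every other element of $\cU_K$ must be excluded too. We place narrow spikes of distinct masses throughout the support. A small MMD forces each spike of $\mu$ onto one of two spikes of $\nu$, namely its optimal image or its mirror image. The capacity bound then excludes the optimal one.

\begin{remark}[On the zero-loss theorem]
For the pair in (ii), the classical HJ solution with initial value $g^*$ satisfies all the hypotheses of \citet[Theorem 5.1]{ncf}. That theorem is not contradicted. Its conclusion does not pass to minimizers of finite capacity.
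\end{remark}

\paragraph{Networks of Finite Width.}
Let $\cF_n$ consist of the Fourier-feature networks
\[
u(x,t)=\sum_{\xi\in\mathbb Z^{d+1},\ |\xi|_\infty\le n}a_\xi\cos\frac{\xi\cdot(x,t)}M+b_\xi\sin\frac{\xi\cdot(x,t)}M
\]
with $|u|_0,|u|_1,|u|_2\le M$ on $\R^{d+1}$. This class is compact, so exact minimizers exist.

\begin{corollary}[Six derivatives]\label{cor:fourier}
Let $\beta>2$, $\ell\ge0$ and $\lambda>0$, and let $u_n$ be any minimizer of $\LHJ+\lambda n^{-\ell}\LMMD$ over $\cF_n$. If $\beta+\ell>6$, then $(u_n)$ is consistent for every $C^\beta$ pair and all sufficiently large $M$. If $\beta+\ell<6$, there is a $C^\beta$ pair as in Theorem~\ref{thm:main}(ii) for which $T[u_n]\to-\Id$ uniformly on $\supp\mu$, for all sufficiently large $M$.
\end{corollary}
See Appendix~\ref{app:fourier} for the proof.

\subsection{Bounded Densities}
The densities in Theorem~\ref{thm:main}(ii) are unbounded. On the line, bounding them lowers the threshold but does not remove it.

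\begin{theorem}\label{thm:line}
Let $d=1$, fix $\lambda>0$, and put $\beta_s'=(7s-4)/(2s+1)$.
\begin{enumerate}
\item[(i)] If $\beta>\beta_s'$, every minimizing family is consistent for every $C^\beta$ pair with bounded densities and every $M\ge M_0(\mu,\nu)$.
\item[(ii)] If $2<\beta<\beta_s'$, there is a $C^\beta$ pair on $[-\frac12,\frac12]$, with densities of class $C^{\beta-2}$ there and values in $[\frac12,2]$, such that for $M\ge M_0(1)$ every minimizing family satisfies $T[u_K]\to-\Id$ uniformly on $[-\frac12,\frac12]$.
\end{enumerate}
\end{theorem}

If the OT map may be discontinuous, uniform distributions give a counterexample in every dimension, and no fixed bound on second derivatives is needed.

\begin{proposition}[Two boxes]\label{prop:boxes}
Let $0<\tau<\frac14$ and $W=[-\frac12,\frac12]^{d-1}$. Let $\mu$ be uniform on the union of $\Omega_+=[\frac14,\frac34+\tau]\times W$ and $\Omega_-=[-\frac34,-\frac14]\times W$, and let $\nu=(-\Id)_\sharp\mu$. Fix $\lambda>0$ and $M\ge M_0(d)$. With or without the constraint $|u|_2\le M$ in $\cU_K$, every minimizing family sends a fraction $1-o(1)$ of the mass across the plane $x_1=0$. Its transport cost is thus at least $\frac1{32}-o(1)$, whereas the optimal cost is at most $2\tau$.
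\end{proposition}
The proofs are in Appendices~\ref{app:line} and~\ref{app:boxes}.

\subsection{Comparison with the PINN Loss}
The threshold comes from the implicit residual. It disappears for the PINN residual \citep{raissi}, which \citet{ncf} use as a baseline. The proof, in Appendix~\ref{app:pinn}, is the classical verification argument.

\begin{proposition}\label{prop:pinn}
Replace $R[u]$ by $\partial_tu+\frac12|\nabla u|^2$ in $\LHJ$, and fix $\lambda>0$. For every $\beta>2$, every $C^\beta$ pair and every $M\ge M_0(\mu,\nu)$, every minimizing family is consistent.
\end{proposition}

\section{Conclusion}
Over derivative-constrained models, a classical solution of zero loss does not guarantee that NCF minimizers approach the OT map. With a fixed weight, that guarantee needs between $8/3$ and $6$ derivatives of the Brenier potential, depending on the model class. The proofs also give a remedy that needs no knowledge of $\beta$: the schedule $\lambda_K=K^{-5/(s-2)}$ is consistent for every $C^\beta$ pair once $M$ is large.

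Our results concern global minimizers of the population loss, and do not address sampling error or the path taken by gradient descent. We leave open the threshold values themselves, the threshold for bounded densities when $d\ge2$, and the variant with an additional backward HJ residual that \citet{ncf} use for image data.

\appendix
\section{Proof}
Positive constants $c,C$ may depend on $d,s,\beta,M$ and the pair, and on $\lambda$ when it is fixed. They do not depend on the capacity or on any scale that tends to zero. The constants $M_0$ do not depend on $M$. All limit arguments apply equally along any sequence $K\to\infty$. We begin with standard facts about $\cE$.

\begin{lemma}\label{lem:E}
For compactly supported probability measures, the following hold.
\begin{enumerate}
\item[(a)] $|\cE(T_\sharp\mu,\nu)-\cE(\widetilde T_\sharp\mu,\nu)|\le4\sup_{\supp\mu}|T-\widetilde T|$.
\item[(b)] For $\zeta\in C_c^\infty(\R^d)$, $z\in\R^d$ and $\rho>0$,
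\[
\Bigl|\int\zeta\Bigl(\frac{x-z}\rho\Bigr)\rd(\alpha-\alpha')\Bigr|\le C_\zeta\sqrt{\cE(\alpha,\alpha')/\rho}.
\]
In particular, $\alpha(B(z,\rho))\le\alpha'(B(z,2\rho))+C\sqrt{\cE(\alpha,\alpha')/\rho}$.
\item[(c)] If $d=1$, then $\cE(\alpha,\alpha')=2\int(F_\alpha-F_{\alpha'})^2$, where $F$ denotes the distribution function.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), expand $\cE$ into three double integrals and use the triangle inequality. For (b), use $\cE(\alpha,\alpha')=c_d\int|\widehat\alpha-\widehat{\alpha'}|^2|\xi|^{-d-1}\rd\xi$ \citep[Proposition 1]{szekely}. Fourier inversion and Cauchy--Schwarz give the claim, since $\int\rho^{2d}|\widehat\zeta(\rho\xi)|^2|\xi|^{d+1}\rd\xi=C_\zeta/\rho$. For (c), insert $|x-y|=\int(\mathbf 1_{x\le z}-\mathbf 1_{y\le z})^2\rd z$ into the definition.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:true}}\label{app:true}
\step{1} We smooth the potential. Let $y^*(\cdot,t)$ be the inverse of $\Id+t\nabla g^*$. These maps are strongly monotone, uniformly in $t\in[0,1]$. Choose $\chi_1\in C_c^\infty(\R^d)$ equal to $1$ near $y^*(D\times[0,1])$, a set that contains $D$. Choose $\chi_2\in C_c^\infty(\R^d)$ equal to $1$ near $y^*(\supp\chi_1\times[0,1])$. Let $\eta_r=r^{-d}\eta(\cdot/r)$, where $\eta\in C_c^\infty$ has integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put
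\[
g_r=g^*+\chi_2(\eta_r*g^*-g^*).
\]
Taylor's formula gives $\|\nabla g_r-\nabla g^*\|_\infty\le Cr^{\beta-1}$ and $\|g_r-g^*\|_{C^2}\to0$. In the interior of $\{\chi_2=1\}$, the function $g_r$ is smooth, and its derivatives of order $l$ are $O(r^{-(l-\beta)_+})$. For small $r$, the maps $\Id+t\nabla g_r$ are uniformly strongly monotone, and their inverses $y=y_r(x,t)$ satisfy $|y_r-y^*|\le Cr^{\beta-1}$.

\step{2} We solve the HJ equation. Put $V=g_r(y)+\frac t2|\nabla g_r(y)|^2$ and $v_r=\chi_1V$. With $H=(I+t\nabla^2g_r(y))^{-1}$, differentiation gives
\[
D_xy=H,\qquad\partial_ty=-H\nabla g_r(y),\qquad\nabla V=\nabla g_r(y),\qquad\partial_tV=-\tfrac12|\nabla g_r(y)|^2.
\]
Thus the derivatives of $v_r$ up to order two are uniformly bounded. On $D\times[0,1]$, the HJ equation holds, $Y=y_r$ and $\chi_1(Y)=1$. Hence $R[v_r]=0$ there.

By induction, a derivative of $V$ of order $j\ge2$ is a finite sum of terms $\Phi\prod_i\partial^{\alpha_i}g_r(y)$ with $|\alpha_i|\ge3$ and $\sum_i(|\alpha_i|-2)\le j-2$. Here $\Phi$ is a polynomial in $t$ and the entries of $\nabla g_r(y)$, $\nabla^2g_r(y)$ and $H$. For $j>\beta$, convexity gives
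\[
(l-\beta)_+\le(j-\beta)\frac{l-2}{j-2}\qquad(2\le l\le j).
\]
So all derivatives of $V$ of order at most $j$ are $O(r^{\beta-j})$ on $\supp\chi_1$, and $|v_r|_j\le C_jr^{\beta-j}$.

\step{3} We estimate the MMD. On $D$, the maps $T[v_r]$ and $S[v_r]$ are within $Cr^{\beta-1}$ of $T^*$ and $(T^*)^{-1}$. Lemma~\ref{lem:E}(a) gives $\LMMD(v_r)\le Cr^{\beta-1}$.

If $d=1$ and $\mu$ has a bounded density, then $F_\mu$ and $F_\nu=F_\mu\circ y^*(\cdot,1)$ are Lipschitz. The distribution function of $T[v_r]_\sharp\mu$ is $F_\mu\circ y_r(\cdot,1)$. It differs from $F_\nu$ by $O(r^{\beta-1})$, and only on a fixed bounded set. Lemma~\ref{lem:E}(c) gives the bound $Cr^{2(\beta-1)}$. The backward term is treated in the same way.\qed

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}
\step{1} We check the properties of \eqref{eq:U}. Put $q=\operatorname{sign}(x)(|x|-b)_+$. For $t\ne0,\frac12$,
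\[
U_x=-\frac{2x}a+\frac q{ta},\qquad Y=\frac{x-q}a,\qquad t(U_x+2Y)=q.
\]
We have $|x-q|=\min\{|x|,b\}$, and $b=0$ when $|a|\le\frac14$. Hence $|Y|\le4$ for $|x|\le1$. Since $U(x,0)=-x^2$ and $a+2t=1$,
\[
R[U]=U-\tfrac t2U_x^2+Y^2=\frac{1-a-2t}{a^2}\,x^2+\frac{a-1+2t}{2ta^2}\,q^2=0.
\]
By continuity, $R[U]=0$ also at $t=0,\frac12$. The function $U$ is $C^{1,1}$ in $(x,t)$. Off the curves $|x|=b(t)$ it is smooth, with bounded derivatives of each order.

\step{2} We smooth $U$. Let $\eta_\delta$ be a smooth kernel on $\R^2$ at scale $\delta$, with compact support, integral one and vanishing moments of orders one and two. Let $\zeta\in C_c^\infty(0,1)$ equal $1$ on $[\frac15,\frac45]$. For $|x|\le6$, set
\[
U_\delta=(1-\zeta(t))U+\zeta(t)\,\eta_\delta*U,\qquad e=U_\delta-U.
\]
The function $(1-\zeta)U$ is smooth and independent of $\delta$. So $U_\delta$ is smooth, its derivatives up to order two are uniformly bounded, and those of order $j\ge3$ are $O(\delta^{2-j})$.

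Everywhere $e=O(\delta^2)$ and $e_x=O(\delta)$. Outside a layer $\{||x|-b(t)|\le C\delta\}$, both are $O(\delta^3)$. The layer has area $O(\delta)$, and $q=O(\delta)$ on it. Since $e(\cdot,0)=0$, for $|x|\le1$ we have exactly
\[
R[U_\delta]=U+e-\tfrac t2(U_x+e_x)^2+(Y-te_x)^2=e-qe_x+t(t-\tfrac12)e_x^2.
\]
This is $O(\delta^2)$ on the layer and $O(\delta^3)$ off it. The integral of its square is therefore $O(\delta^5)$.

\step{3} We pass to dimension $d$. Take $\chi\in C_c^\infty((-6,6)^d)$ equal to $1$ on $[-5,5]^d$, and put $z_\delta=\chi(x)\sum_iU_\delta(x_i,t)$. For $x\in D$ and small $\delta$, the point $x-t\nabla z_\delta$ lies in $[-5,5]^d$. Hence $R[z_\delta](x,t)=\sum_iR[U_\delta](x_i,t)$, and $\LHJ(z_\delta)\le C\delta^5$. Near $D$ we have $z_\delta(x,0)=-|x|^2$ and $z_\delta(x,1)=|x|^2$, so both maps equal $-\Id$.\qed

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
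Put $\delta=K^{-1/(s-2)}$, $N=1+dM$ and $\kappa=1/(4N)$. For $u\in\cU_K$, the interpolation inequality on the box $Q$ gives
\begin{equation}\label{eq:interp}
|u|_3\le C(\delta^{-1}|u|_2+\delta^{s-3}|u|_s)\le C/\delta.
\end{equation}
Thus the matrix $A$ in \eqref{eq:factor} has norm at most $N$ and is $C/\delta$-Lipschitz in $(x,t)$. The vector $w$ is $C$-Lipschitz in $x$. Differentiating $tw=x-Y-t\nabla g(Y)$ gives
\begin{equation}\label{eq:Dw}
tD_xw=I-(I+t\nabla^2g(Y))A.
\end{equation}

\begin{lemma}\label{lem:bad}
Let $u\in\cU_K$. Let $Z$ be the set of $x$ such that $B(x,\delta)\subset D$ and $\lambda_{\min}(A(x,t))\le\kappa/2$ for some $t\in[0,1]$. Then $|Z|\le C\delta^{-5}\LHJ(u)$.
\end{lemma}
\begin{proof}
Fix $x_0\in Z$. Since $A(x_0,0)=I$, the set of times at which $\lambda_{\min}(A(x_0,t))\in[\kappa/2,\kappa]$ has measure at least $c\delta$. Fix such a time, and a unit eigenvector $v$ for the smallest eigenvalue. For a small constant $c_1\le\frac12$, on $B(x_0,2c_1\delta)$ we have $A\succeq\frac\kappa4I$ and $|Av|\le2\kappa$. By \eqref{eq:Dw}, on this ball
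\[
t\,v\cdot(D_xw)v\ge1-2\kappa N=\tfrac12.
\]
As $t\le1$, one of the two points $\bar x=x_0\pm c_1\delta v$ satisfies $|w(\bar x)|\ge c_1\delta/2$.

Let $p=\nabla R(\bar x)$, so that $|p|\ge\frac\kappa4|w(\bar x)|\ge c\delta$. If $|x-\bar x|\le c_2\delta$ with $c_2\le c_1$ small, then
\[
|\nabla R(x)-p|\le\|A(x)-A(\bar x)\|\,|w(\bar x)|+N|w(x)-w(\bar x)|\le Cc_2(|w(\bar x)|+\delta)\le|p|/2.
\]
So $R$ has slope at least $c\delta$ in the direction of $p$ throughout $B(\bar x,c_2\delta)$. A function with slope at least $m$ on an interval of length $l$ has squared $L^2$ norm at least $m^2l^3/12$. Integrating over parallel segments gives $\int_{B(x_0,\delta)}R^2\rd x\ge c\delta^{d+4}$. Integrating over the chosen times and then over $x_0$, we get
\[
c\delta^{d+5}|Z|\le\int_Z\int_0^1\!\!\int_{B(x_0,\delta)}R^2\rd x\rd t\rd x_0\le C\delta^d\LHJ(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
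By Arzel\`a--Ascoli, it suffices to identify the maps of any subsequential limit $u$ in $C^1(Q)$. Such a limit is $C^{1,1}$. It satisfies $R[u]=0$ on $D\times[0,1]$, and $T[u]_\sharp\mu=\nu$ by Lemma~\ref{lem:E}.

\step{1} We show that $w=0$. By Lemma~\ref{lem:bad}, the matrices $A$ of $u_K$ are at least $\frac\kappa2I$ outside a subset of $D$ of measure $o(1)$. They are uniformly bounded, so this inequality passes to the weak limit for each $t$. Hence $\psi_t=\frac12|x|^2-tu(\cdot,t)$ is $\frac\kappa2$-strongly convex on $D$, with gradient $Y(\cdot,t)$.

Identity \eqref{eq:factor} holds wherever $Y(\cdot,t)$ is differentiable. So $w=0$ almost everywhere, and then everywhere by continuity. That is,
\begin{equation}\label{eq:char}
Y(x,t)+t\nabla g(Y(x,t))=x\qquad\text{on }D\times[0,1].
\end{equation}

\step{2} We follow a characteristic. Fix $y\in\supp\mu$ and put $x_t=y+t\nabla g(y)$. Since $x_1\in\supp\nu$, this segment lies in the interior of $D$. The set of $t$ with $Y(x_t,t)=y$ is closed and contains $0$. We claim that it is also open.

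Let $x_t'$ minimize $\psi_t(x)-y\cdot x$ over $D$. Strong convexity gives $|x_t'-x_t|\le\frac2\kappa|Y(x_t,t)-y|$. For $t$ near a time in the set, $x_t'$ is therefore interior to $D$, so $Y(x_t',t)=y$. Then \eqref{eq:char} gives $x_t'=x_t$, which proves the claim.

\step{3} Taking $t=1$ yields $S[u]\circ T[u]=\Id$ on $\supp\mu$. Thus $(\Id,T[u])_\sharp\mu=(\nabla\psi_1,\Id)_\sharp\nu$, and this coupling is optimal. By uniqueness and continuity, $T[u]=T^*$ on $\supp\mu$. It follows that $S[u]=(T^*)^{-1}$ on $\supp\nu=T^*(\supp\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The following lemma supplies the counterexample.

\begin{lemma}\label{lem:pair}
Let $2<\beta<s$. There is a $C^\beta$ pair with $\nu=(-\Id)_\sharp\mu$, and with the support, density and closeness properties in Theorem~\ref{thm:main}(ii), such that the following holds for all $M\ge1$ and $\epsilon>0$. If $u_K\in\cU_K$ and
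\begin{equation}\label{eq:small}
\cE(T[u_K]_\sharp\mu,\nu)=O\bigl(K^{-\frac{\beta-1}{s-\beta}-\epsilon}\bigr),
\end{equation}
then $T[u_K]\to-\Id$ uniformly on $[-\frac12,\frac12]^d$.
\end{lemma}

\begin{proof}
Let $P=(0,\frac12)\times(-\frac12,\frac12)^{d-1}$. Take an equidistributed sequence in $P$, and contract its $j$-th point toward the center of $P$ by the factor $1-1/j$. The resulting points $x_j$ are at distance at least $1/(4j)$ from $\partial P$. For each $\gamma>0$, the points with
\begin{equation}\label{eq:window}
(1+\gamma)J\le j\le(1+2\gamma)J
\end{equation}
form an $o(1)$-net of $P$ as $J\to\infty$.

\step{1} We construct a map that is rough near every $x_j$. Let $r_j=2^{-j^3}$, and let $\Delta_r$ be the forward difference of order $s-1$ with step $re_1$. It annihilates affine functions, and $|\Delta_rf|\le r^{s-1}\|\partial_1^{s-1}f\|_\infty$. Fix $\omega\in C_c^\infty(\R^d)$ with $\Delta_1\partial_1\omega(0)=1$. For a large $j_0$, set
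\[
G(x)=\sum_{j\ge j_0}2^{-j}r_j^\beta\,\omega\Bigl(\frac{x-x_j}{r_j}\Bigr),\qquad h=\Id+\nabla G.
\]
Each summand is supported in $P$, and $\|G\|_{C^\beta}\le C2^{-j_0}$. We take $j_0$ so large that $\|\nabla^2G\|\le\frac12$. Then $h$ is a $C^{\beta-1}$ diffeomorphism of $\R^d$ that equals the identity outside $P$, so $h(P)=P$.

Let $h_1$ be the first component of $h$. In $\Delta_{r_j}h_1(x_j)$, the $j$-th summand contributes exactly $2^{-j}r_j^{\beta-1}$. The earlier ones contribute $O(r_j^{\beta-1}(r_j/r_{j-1})^{s-\beta})$, and the later ones $O(r_{j+1}^{\beta-1})$. Therefore
\begin{equation}\label{eq:rough}
\Delta_{r_j}h_1(x_j)=(1+o(1))\,2^{-j}r_j^{\beta-1}.
\end{equation}

\step{2} We form a pair with two gradient transports. For any probability measure $\sigma$ on $P$, let
\begin{equation}\label{eq:pair}
\mu=\tfrac12\bigl(\sigma+(-h)_\sharp\sigma\bigr),\qquad
\nu=\tfrac12\bigl(h_\sharp\sigma+(-\Id)_\sharp\sigma\bigr)=(-\Id)_\sharp\mu.
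\end{equation}
Write the Legendre transform of $\frac12|x|^2+G$ as $\frac12|x|^2+\widetilde G$. Its gradient is $h^{-1}$, so $\widetilde G\in C^\beta$, and $\widetilde G$ vanishes outside $P$. The function $\varphi(x)=\frac12|x|^2+G(x)+\widetilde G(-x)$ has Hessian at least $\frac12I$. Its gradient $T^*$ equals $h$ on $P$, and sends $-h(x)$ to $-x$ for $x\in P$. Hence $(\mu,\nu)$ is a $C^\beta$ pair, and $T^*\to\Id$ in $C^1$ as $j_0\to\infty$.

\step{3} We place spikes at the points used by the finite differences. For $k=sj+i$ with $j\ge j_0$ and $0\le i<s$, say that $k$ belongs to \emph{block} $j$, and put
\[
p_k=x_j+ir_je_1,\qquad m_k=10^{-k},\qquad\rho_k=2^{-(\beta-1)(k/s)^3-k}.
\]
For large $j_0$, the balls $B(p_k,\rho_k)$ lie in $P$. In \eqref{eq:pair}, take
\[
\sigma=\Bigl(1-\sum_km_k\Bigr)\mathrm{Unif}(P)+\sum_km_k\,\mathrm{Unif}(B(p_k,\rho_k)).
\]
The first term makes both densities bounded away from zero on $[-\frac12,\frac12]^d$.

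The $k$-th summand gives $\mu$ two spikes, around $p_k$ and $-h(p_k)$. It gives $\nu$ two spikes, around $h(p_k)$ and $-p_k$. Each has mass $m_k/2$ and lies within $2\rho_k$ of the indicated point. The first coordinate of $h(p_k)$ is positive, while that of $-p_k$ is at most $-1/(4j)$.

Consider a ball of radius $O(\rho_k)$, with $k$ large. It meets at most one of the two $k$-th spikes of $\nu$. The background and the earlier spikes give it $\nu$-mass $O((\rho_k/\rho_{k-1})^d)=o(m_k)$. All later spikes together have mass $m_k/9$. Thus
\begin{equation}\label{eq:mass}
\nu(\text{ball})\le
\begin{cases}
m_k/6&\text{if it meets neither $k$-th spike},\\
2m_k/3&\text{in every case}.
\end{cases}
\end{equation}

\step{4} We choose spikes that the MMD detects, at a scale that the model cannot resolve. Define $J$ by $K=2^{(s-\beta)J^3}$. Fix $\gamma>0$ with
\[
(1+2\gamma)^3\frac{\beta-1}{s-\beta}<\frac{\beta-1}{s-\beta}+\epsilon.
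\]
Write $T=T[u_K]$. Uniformly over $j$ in \eqref{eq:window} and $k$ in block $j$, we have
\begin{equation}\label{eq:scales}
\cE(T_\sharp\mu,\nu)=o(m_k^2\rho_k),\qquad
Kr_j^{s-1}=o(2^{-j}r_j^{\beta-1}),\qquad
\rho_k=o(2^{-j}r_j^{\beta-1}).
\end{equation}
The first relation follows from \eqref{eq:small} and $m_k^2\rho_k\ge K^{-(1+2\gamma)^3(\beta-1)/(s-\beta)-o(1)}$. The second follows from $Kr_j^{s-\beta}=2^{-(s-\beta)(j^3-J^3)}$. The third follows from $\rho_k\le2^{-3j}r_j^{\beta-1}$.

\step{5} We show that $T$ matches these spikes one to one. The map $T$ is $N$-Lipschitz on $D$, where $N=1+dM$. For $p\in\{p_k,-h(p_k)\}$, the ball $B(T(p),2N\rho_k)$ therefore has $T_\sharp\mu$-mass at least $m_k/2$. By Lemma~\ref{lem:E}(b) and \eqref{eq:scales}, the doubled ball has $\nu$-mass at least $m_k/2-o(m_k)$. By \eqref{eq:mass}, it meets a $k$-th spike of $\nu$. So $T(p)$ is within $6N\rho_k$ of $h(p_k)$ or of $-p_k$.

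The two choices of $p$ cannot lead to the same point $z$. Otherwise $T_\sharp\mu(B(z,8N\rho_k))\ge m_k$, and hence $\nu(B(z,16N\rho_k))\ge m_k-o(m_k)$, contrary to \eqref{eq:mass}. Thus one of the following holds, with errors $O(\rho_k)$:
\begin{align*}
\text{(optimal)}\qquad&T(p_k)=h(p_k),&&T(-h(p_k))=-p_k;\\
\text{(reflected)}\qquad&T(p_k)=-p_k,&&T(-h(p_k))=h(p_k).
\end{align*}

\step{6} We exclude the optimal alternative. Within block $j$, the points $T(p_k)$ differ by $O(r_j)=o(1/j)$. Comparing first coordinates shows that the same alternative holds throughout the block. If it were the optimal one, then
\[
|\Delta_{r_j}h_1(x_j)|\le|\Delta_{r_j}T_1(x_j)|+C\rho_{sj}\le Kr_j^{s-1}+C\rho_{sj}=o(2^{-j}r_j^{\beta-1}),
\]
contradicting \eqref{eq:rough}. So for large $K$, every block in \eqref{eq:window} is reflected.

Hence $T(x)=-x+o(1)$, uniformly over the points $x_j$ and $-h(x_j)$ of these blocks. These points form an $o(1)$-net of $[-\frac12,\frac12]^d$. The uniform Lipschitz bound on $T$ completes the proof.
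\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), take $r$ to be a large multiple of $K^{-1/(s-\beta)}$. Then $v_r\in\cU_K$ by Proposition~\ref{prop:true}, and
\[
\inf_{\cU_K}\mL_{\lambda_K}\le C\lambda_KK^{-(\beta-1)/(s-\beta)}=o\bigl(\min\{\lambda_K,K^{-5/(s-2)}\}\bigr).
\]
A minimizing family thus has $\LHJ(u_K)=o(K^{-5/(s-2)})$ and $\LMMD(u_K)\to0$. Proposition~\ref{prop:barrier} applies.

For (ii), take the pair of Lemma~\ref{lem:pair}. By \eqref{eq:upper}, a minimizing family satisfies
\[
\LMMD(u_K)\le C\lambda_K^{-1}K^{-5/(s-2)}\le CK^{-\frac{\beta-1}{s-\beta}-\epsilon},
\]
so the lemma applies.

Finally, $\theta$ has the sign of $5(s-\beta)-(s-2)(\beta-1)=(s+3)(\beta_s-\beta)$. This gives the assertion for fixed $\lambda$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fourier}}\label{app:fourier}
Bernstein's inequality for trigonometric polynomials gives $|u|_s\le M(n/M)^{s-2}\le n^{s-2}$ on $\cF_n$. Thus, for every $s\ge3$, we have $\cF_n\subset\cU_K$ with $K=n^{s-2}$.

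\step{1} We approximate both branches in $\cF_n$. Fix a small $\epsilon>0$, and let $v$ be $v_r$ or $z_\delta$ with $r=\delta=n^{-1+\epsilon}$. Extend $v$ in time to a function supported in $-1<t<2$. This can be done with cutoffs and the operator of \citet{seeley}, which extends smooth functions across a hyperplane and is bounded in every $C^j$ norm.

For large $M$, the extension is supported in $(-\pi M,\pi M)^{d+1}$, and its derivatives up to order two are at most $M/2$. Its Fourier coefficients on this cube are $O_j(n^{(1-\epsilon)j}|\xi|^{-j})$ for every $j$. Truncation to $|\xi|_\infty\le n$ therefore changes it by $O(n^{-p})$ in $C^2$, for every $p$. For large $n$ the truncation lies in $\cF_n$. By the formula for $R$ and Lemma~\ref{lem:E}(a), both losses change by $O(n^{-p})$.

\step{2} Suppose $\beta+\ell>6$. Comparison with the truncation of $v_r$ bounds the minimum by $Cn^{-\ell-(1-\epsilon)(\beta-1)}$. For small $\epsilon$, this gives $\LHJ(u_n)=o(n^{-5})$ and $\LMMD(u_n)\to0$. Apply Proposition~\ref{prop:barrier} with $s=3$.

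\step{3} Suppose $\beta+\ell<6$. Choose $s>\beta$ large and $\epsilon$ small so that
\[
(s-2)\frac{\beta-1}{s-\beta}<5(1-\epsilon)-\ell.
\]
Take the pair of Lemma~\ref{lem:pair} for this $s$. Comparison with the truncation of $z_\delta$ gives $\LMMD(u_n)\le Cn^{\ell-5(1-\epsilon)}$. This is a bound of the form \eqref{eq:small} with $K=n^{s-2}$, so the lemma applies.\qed

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}
For $2<\beta<s$, the number $\frac5{s-2}-\frac{2(\beta-1)}{s-\beta}$ has the sign of $\beta_s'-\beta$. Since $\beta_s'<s$, we may assume $\beta<s$ in (i). Part (i) then follows as in Theorem~\ref{thm:main}(i), using the last bound of Proposition~\ref{prop:true}. We prove (ii).

\step{1} We construct the pair. Let $P=(0,\frac12)$, $r_j=2^{-j^3}$ and $I=[\frac18,\frac38]$. Let $\omega\in C_c^\infty(P)$ equal $1$ near $I$, and put
\[
G(x)=\omega(x)\sum_{j\ge j_0}2^{-j}r_j^\beta\sin(\pi x/r_j),\qquad h=\Id+G'.
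\]
Again $\|G\|_{C^\beta}\le C2^{-j_0}$, and we arrange $|G''|\le\frac12$. Use \eqref{eq:pair} with $\sigma=\mathrm{Unif}(P)$. This gives a $C^\beta$ pair with $T^*=h$ on $P$. On $[-\frac12,\frac12]$, the density of $\nu$ is $(h^{-1})'$, and that of $\mu$ is its reflection. Both are $C^{\beta-2}$ there, with values in $[\frac12,2]$.

We have $\Delta_r\cos(\pi x/r)=(-2)^{s-1}\cos(\pi x/r)$. Bounding the other summands as in \eqref{eq:rough}, we obtain for large $j$
\begin{equation}\label{eq:roughL2}
\|\Delta_{r_j}h\|_{L^2(1/8,\,1/4)}\ge c\,2^{-j}r_j^{\beta-1}.
\end{equation}

\step{2} We show that $T=T[u_K]$ is monotone on the support. Put $\delta=K^{-1/(s-2)}$. By \eqref{eq:upper}, $\cE(T_\sharp\mu,\nu)\le C\delta^5$, and by \eqref{eq:interp}, $|T''|\le C/\delta$.

Let $\kappa\in(0,1)$, and suppose that $|T'(x_0)|\le\kappa$ at a point of $[-\frac12,\frac12]$. Take a subinterval of length $\kappa\delta$ containing $x_0$. It is mapped into a ball of radius $C\kappa^2\delta$, so Lemma~\ref{lem:E}(b) gives
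\[
\kappa\delta/2\le C\kappa^2\delta+C\delta^2/\kappa.
\]
This is false for a small fixed $\kappa$ and large $K$. Hence $|T'|>\kappa$ on $[-\frac12,\frac12]$.

\step{3} We exclude increasing maps. If $T$ is increasing, then $F_{T_\sharp\mu}(T(x))=F_\mu(x)=F_\nu(h(x))$ on $I$. By Lemma~\ref{lem:E}(c),
\[
C\delta^5\ge\int_I|F_\nu(h(x))-F_\nu(T(x))|^2\,T'(x)\rd x\ge c\int_I|h-T|^2.
\]
The last inequality uses that $T$ is bounded, that $h(I)$ is a compact subset of $(-\frac12,\frac12)$, and that $\nu$ has density at least $\frac12$ on that interval. Combining this with \eqref{eq:roughL2} gives
\[
c\,2^{-j}r_j^{\beta-1}\le Kr_j^{s-1}+CK^{-5/(2(s-2))}.
\]
Write $K=2^{(s-\beta)J^3}$ and take $j=\lceil(1+\gamma)J\rceil$. The first term on the right is negligible, as in \eqref{eq:scales}. The left side is $K^{-(1+\gamma)^3(\beta-1)/(s-\beta)-o(1)}$. Since $\beta<\beta_s'$, we get a contradiction for small $\gamma$ and large $K$.

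Thus $T[u_K]$ is decreasing for large $K$. If $T$ is a subsequential uniform limit, then $-T$ is nondecreasing and preserves $\mu$. Since $\mu$ has a positive density on $[-\frac12,\frac12]$, we conclude that $-T=\Id$ there.\qed

\subsection{Proof of Proposition~\ref{prop:boxes}}\label{app:boxes}
Let $T=T[u_K]$. By \eqref{eq:upper}, $\cE(T_\sharp\mu,\nu)\le CK^{-5/(s-2)}$. Interpolation between $|u_K|_1\le M$ and $|u_K|_s\le K$ gives $\|DT\|\le CK^{1/(s-1)}$.

The measures $T_\sharp\mu$ lie in a fixed cube, and $\nu$ gives no mass to $\{|x_1|<\frac14\}$. Lemma~\ref{lem:E}(b), with a fixed test function, yields
\[
q_K:=\mu\{|T_1|\le\tfrac18\}\le CK^{-5/(2(s-2))}.
\]
Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-\frac18]$, $H(0)=\frac12$ and $H=1$ on $[\frac18,\infty)$. Then $f=H(T_1)$ satisfies
\[
\int|\nabla f|\rd\mu\le CK^{1/(s-1)}q_K\to0.
\]
By Poincar\'e's inequality, every subsequence has a further subsequence along which $f$ converges in $L^1(\Omega_\pm)$ to constants $f_\pm$. These lie in $\{0,1\}$ because $q_K\to0$. Lemma~\ref{lem:E}(b) also gives
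\[
f_+\mu(\Omega_+)+f_-\mu(\Omega_-)=\int H(x_1)\rd\nu=\mu(\Omega_-).
\]
Since $\mu(\Omega_+)>\mu(\Omega_-)>0$, we must have $f_+=0$ and $f_-=1$.

So all but $o(1)$ of the mass crosses the plane, and that mass moves a distance of at least $\frac14$. For comparison, leave the common part of $\mu$ and $\nu$ in place and reflect the rest in the first coordinate. This moves mass $\tau/(1+\tau)$ by at most $2$, at cost at most $2\tau$.\qed

\subsection{Proof of Proposition~\ref{prop:pinn}}\label{app:pinn}
We may assume $\beta<s$. Proposition~\ref{prop:true} shows that the infimum of the modified loss tends to zero. Any subsequential $C^1$ limit $u$ of a minimizing family is therefore a $C^{1,1}$ solution of the HJ equation on $D\times[0,1]$, with $T[u]_\sharp\mu=\nu$. Along every $C^1$ path $X$ in $D$,
\begin{equation}\label{eq:verify}
\frac{\mathrm d}{\mathrm dt}u(X,t)=\tfrac12|\dot X|^2-\tfrac12|\dot X-\nabla u(X,t)|^2.
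\end{equation}

Fix $y\in\supp\mu$, and solve $\dot X=\nabla u(X,t)$ with $X(0)=y$ for as long as $X$ stays in $D$. By \eqref{eq:verify}, the action of $X$ is at most that of the constant-speed chord with the same endpoints. So $X$ is that chord, and $X(t)=y+t\nabla g(y)$. This segment ends in $\supp\nu$, and therefore stays in the interior of $D$ up to $t=1$.

Applying \eqref{eq:verify} to chords gives $u(x,1)-g(y)\le\frac12|x-y|^2$ on $D\times D$, with equality when $y\in\supp\mu$ and $x=T[u](y)$. Hence $T[u]$ is optimal, and $T[u]=T^*$ on $\supp\mu$. Finally, $\nabla u(X(1),1)=\dot X(1)=\nabla g(y)$ gives $S[u](T^*(y))=y$.\qed

\end{document}
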